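# Optimal query–space trade-offs for testing distributions with pair-conditional samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how memory limits a tester that can sample from an unknown distribution over $[n]$ and condition on pairs of elements. We give a single tester that is optimal for every label-invariant property and every memory size above $\mathrm{polylog}\,n$, up to polylogarithmic factors and an arbitrarily small loss in the distance parameter. It yields a general exchange law: a property testable with $q$ queries and $m$ bits is testable with $\tilde O(qm/m')$ queries and $m'<m$ bits. In particular, polylogarithmic memory at most squares the query complexity. The law is tight, and the hardest label-invariant properties need $\tilde\Theta(\sqrt{n/m}+n^{1/3})$ queries. We also show that testing closeness of two unknown distributions with $m$ bits takes $\log^{3/2}n/\sqrt m+\log^{2/3}n$ queries, up to powers of $\log\log n$.

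## 1 Introduction

A distribution tester has access to an unknown distribution $D$ over $[n]$ and must decide whether $D$ has a given property or is far from it. With independent samples alone (the SAMP model), most natural properties need polynomially many samples. Conditional samples ([CRS15], [CFGM13]) can reduce this cost drastically. The savings are often exponential even in the PCOND model, where only pairs of elements may be conditioned on.

A second resource is memory. A tester that cannot keep everything it has seen may need more samples, and a line of work in the SAMP model measures how many more.

Roy and Vasudev ([RV23]) combined the two settings. They gave a PCOND identity tester that needs fewer ordinary samples as its memory grows. They asked whether the dependence on memory in their trade-offs can be improved and extended to more memory sizes. To our knowledge, no query lower bound that depends on memory was known with conditional samples. Streaming lower bounds do not apply as they stand, because a conditional tester can return to the oracle and ask about an element again.

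Here we settle the trade-off in the PCOND model for every label-invariant property and for closeness testing.

### 1.1 Related work

In the SAMP model, Diakonikolas et al. ([DGKR19]) proved sample–space trade-offs for uniformity and closeness testing, and Canonne and Yang ([CY24]) simplified and extended their algorithms. We use the bipartite collision count of [DGKR19]. Valiant ([Val11]) gave a canonical SAMP tester for continuous label-invariant properties, optimal up to a factor $n^{o(1)}$. Chien et al. ([CLM10]) made it space-efficient.

With unrestricted conditioning, every label-invariant property is testable with polylogarithmically many queries ([CFGM13], [AFL25]). With pairs and unlimited memory, identity testing takes $\tilde\Theta(\sqrt{\log n})$ queries ([CRS15], [Nar21]), and the published upper bound for closeness is $\tilde O(\log^6 n)$ ([CRS15]). From [CRS15] we take two ideas: covering a distribution by reference points, and building hard instances from levels of geometrically growing size.

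The balance between uniform probes and collisions that produces the exponent $1/3$ comes from sum estimation ([MPX07], [BT22]). Our lower bounds use a form of the streaming switching lemma from cryptography ([JT19], [Din20]).

### 1.2 Our results

Below, $\gamma>0$ is a slack parameter, $\tilde O$ hides factors $\mathrm{poly}(\log n,1/\gamma)$, and memory is counted in bits. In the first three items the memory is at least a fixed polynomial in $\log n$ and $1/\gamma$.

- **One tester is optimal for all label-invariant properties** (Theorem 3.4). Suppose that some algorithm tests such a property at distance $\epsilon$ with $q$ queries and $m$ bits. Then our canonical tester tests it at distance $\epsilon+\gamma$ with $m'$ bits and
$$\tilde O\big(q\cdot\max\{1,\,m/m'\}\big)$$
queries. No continuity of the property is assumed. Taking $m'=m$ shows optimality at each memory size.

- **Small memory at most squares the query complexity** (Corollary 3.5). A label-invariant property testable with $q$ queries and unlimited memory is testable with $\tilde O(q+q^2/m)$ queries and $m$ bits.

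- **These bounds are tight** (Theorems 3.6 and 3.7). For $w\le\sqrt n$, testing whether the support has at most $w$ elements takes $\tilde\Theta(w/m+\sqrt w)$ queries. The hardest label-invariant properties take $\tilde\Theta(\sqrt{n/m}+n^{1/3})$ queries, and so does estimating entropy.

- **Closeness testing has its own tight trade-off** (Theorems 4.2 and 4.3). For constant $\epsilon\le 1/50$ and $m\ge C_\epsilon\log n$, its query complexity is
$$\frac{\log^{3/2}n}{\sqrt m}+\log^{2/3}n$$
up to powers of $\log\log n$. Identity testing, by contrast, reaches nearly its unrestricted query complexity with $O(\log n)$ bits.

The idea behind the first result is that a pair query reveals only a ratio of weights. An absolute weight can be obtained from uniformly random elements of similar weight, from collisions among samples of similar weight, or through a chain of ratios leading to one of these. Our tester records all such measurements that fit its budget. The main lemma shows that no tester with a slightly smaller budget can detect a rescaling of the weights left undetermined.

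## 2 Notation and Preliminaries

We call $D(x)$ the *weight* of $x$ and write $\mathcal U$ for the uniform distribution on $[n]$. Distance means total variation distance $d_{TV}$. A *relabeling* of $D$ is its image under a permutation of $[n]$, and a property is *label-invariant* if it is closed under relabeling. The notation $u=e^{\pm\eta}v$ means $e^{-\eta}v\le u\le e^{\eta}v$. We write $\log$ for the binary logarithm and assume that $n$ is large.

A *query* is either a request for a sample from $D$ or a pair $\{x,y\}$. A pair query returns $x$ with probability $D(x)/(D(x)+D(y))$ and $y$ otherwise. It returns $\bot$ if both weights are zero.

**Definition 2.1.** A *$(q,m)$-tester* makes at most $q$ queries and keeps an $m$-bit state. Each query is an arbitrary function of the state, the step number and a random string. The next state is an arbitrary function of these and the answer. The output is an arbitrary function of the final state and the random string. The tester *$\epsilon$-tests* $\mathcal P$ if it accepts each $D\in\mathcal P$, and rejects each $D$ at distance more than $\epsilon$ from $\mathcal P$, with probability at least $2/3$.

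Our lower bounds hold in this generous model. Our algorithms use only fresh coins and pay for their counters. They treat $\bot$ as a fair coin, so they also work with an oracle that answers such queries uniformly.

Put $\rho(x,y)=D(y)/D(x)$, with $0/0=1$. The next lemma follows from a Chernoff bound on the frequencies of the two answers.

**Lemma 2.1** (cf. [CRS15]). *A procedure $\mathrm{Compare}(x,y)$ makes $O(\eta^{-2}\log(1/\delta))$ queries to $\{x,y\}$ and keeps two counters. With probability at least $1-\delta$ it returns $e^{\pm\eta/8}\bar\rho$, where $\bar\rho$ is $\rho(x,y)$ truncated to $[1/32,32]$.*

We always choose $\delta$ so that all calls succeed with probability at least $0.99$. At that cost, we analyze each call as if its output were drawn conditioned on success.

The next lemma is a version of the relative earthmover bound of [VV11].

**Lemma 2.2.** *Suppose that $Y\sim D$ and $Y'\sim D'$ can be coupled so that $D(Y)=e^{\pm\alpha}D'(Y')$ except with probability $\beta$. Then $D$ is within distance $\alpha+\beta$ of a relabeling of $D'$.*

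*Proof.* Let $f(u)=|\{y:D(y)>u\}|=\mathbb E[\mathbf 1\{D(Y)>u\}/D(Y)]$, and define $f'$ likewise. After sorting both distributions,
$$1-d_{TV}=\int_0^\infty\min\{f(u),f'(u)\}\,du\ \ge\ \mathbb E\,\frac{\min\{D(Y),D'(Y')\}}{\max\{D(Y),D'(Y')\}}\ \ge\ (1-\beta)e^{-\alpha}.\qquad\square$$

Consider disjoint urns containing $N_1,N_2,\ldots\le n$ balls. A *draw* selects urn $j$ with probability $\alpha_j$ and shows a uniform ball from it. With the remaining probability it shows a fixed symbol. In the *modified* process, the ball is uniform among those not shown before, as long as fewer than half the balls of that urn have been shown. After that, it is uniform in the whole urn.

**Lemma 2.3** (Switching lemma, after [JT19]). *Let a randomized algorithm with an $m$-bit state read $T$ draws. The laws of its final state in the two processes are at distance at most*
$$\sqrt{T\,\big(m+\log(n+1)\big)\sum_j\alpha_j/N_j}.$$

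*Proof.* Let $V$ be the state before some draw of the modified process, and let $X$ be the outcome of that draw. By the chain rule and data processing, this draw increases the KL divergence between the two state laws by at most
$$\sum_j\alpha_j\,\mathbb E\,\mathrm{KL}\big(X\mid V,\text{ urn }j\ \big\|\ \text{uniform on urn }j\big).$$

Fix an urn of size $N$. By convexity we may also condition on the number $u$ of its balls already shown. Only $0<u<N/2$ contributes. Given $u$, the set shown is a uniform $u$-subset. Put $p=u/N$ and $p_e=\Pr[e\text{ was shown}\mid V,u]$. Let $h$ be the binary entropy in nats. Subadditivity of entropy gives
$$\sum_e\mathbb E\,\mathrm{KL}(p_e\|p)=Nh(p)-\sum_e\mathbb E\,h(p_e)\le Nh(p)-\ln\binom Nu+m\le\ln(N+1)+m.$$

Let $\varphi(t)=t\ln t-t+1\ge0$ and $t_e=(1-p_e)/(1-p)$. The ball $e$ is shown next with probability $t_e/N$, so the divergence of $X$ is $\frac1N\sum_e\varphi(t_e)$. Moreover,
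$$\mathrm{KL}(p_e\|p)=p\,\varphi(p_e/p)+(1-p)\varphi(t_e)\ge\varphi(t_e)/2.$$
The expected divergence of $X$ is therefore at most $2(m+\log(n+1))/N$. Sum over the draws and apply Pinsker's inequality. $\square$

## 3 Testing label-invariant properties in the streaming model

We first describe a short sketch of the input. We then show that it contains everything that a tester with a slightly smaller budget can use.

### 3.1 Sketching a distribution using PCOND

The parameters are positive integers $Q,M$ and a number $\gamma\in(0,1/10]$. Up to polylogarithmic factors, $Q$ is the number of queries and $M$ is the number of stored samples. Put
$$K=\lceil\log(nQ)\rceil+1,\qquad \eta=\gamma/(10K).$$
We always assume $Q\ge(K/\gamma)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

Let $\Gamma(x)=\{y:\rho(x,y)\in[1/4,4]\}$. Let $g_x(y)$ be the probability that $\mathrm{Compare}(x,y)$ lies in $[1/8,8]$. Thus $g_x=1$ on $\Gamma(x)$, and $g_x(y)=0$ unless $\rho(x,y)\in[1/9,9]$. Summing over the $y$ with $g_x(y)>0$, define
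$$a(x)=\sum_yD(y)g_x(y),\qquad b(x)=\frac1n\sum_y\rho(x,y)g_x(y),\qquad c(x)=\sum_y\frac{D(y)^2g_x(y)}{\rho(x,y)}.$$
These measure how often the neighborhood of $x$ is met by a sample, by a uniform element, and by a collision. They satisfy
$$a(x)=nD(x)b(x),\qquad c(x)=D(x)a(x),\qquad D(\Gamma(x))\le a(x),\qquad|\Gamma(x)|\le4nb(x).\tag{1}$$

A *reading* of a quantity $u$ at threshold $\tau$ is either a number $\hat u\ge\tau$ or the word *low*. It is *correct* if $u=e^{\pm\eta}\hat u$ in the first case, and if $u\le2\tau$ in the second. An estimate with error at most $(\eta/2)\max\{u,\tau\}$ gives a correct reading: report it if it is at least $\tau$, and report *low* otherwise.

> **Algorithm 1: Sketch**
>
> **Input:** SAMP and PCOND access to $D$; parameters $Q,M,\gamma$.
>
> 1. Start with an empty list. Repeat $O(KQ\log n)$ times: draw $y$ from $(D+\mathcal U)/2$ and compare it with every listed element. If no estimate lies in $[1/3,3]$, insert $y$ in order of weight. If the list now has $K+1$ elements, drop the lightest. Call the final list $x_1,\dots,x_k$, heaviest first.
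> 2. Take readings of $r_i=\rho(x_i,x_{i+1})$ for $i<k$, and of $a(x_i)$ and $b(x_i)$ for $i\le k$, at threshold $1/Q$.
> 3. If the reading of $a(x_i)$ is a number $\hat a_i$, take a reading of $c(x_i)$ at threshold $\tau_i=\hat a_i/(QM)+1/Q^2$.
> 4. Draw $\ell=O(K/\gamma^3)$ samples $z_1,\dots,z_\ell$. For each $j$, find an index $i(j)$ for which $\rho_j=\mathrm{Compare}(x_{i(j)},z_j)$ lies in $[1/8,8]$. Fail if there is none.
>
> **Output:** $k$, the readings, and the pairs $(i(j),\rho_j)$. The names of the elements are discarded.

If $k=K$, the *tail* consists of the elements lighter than $x_K$ that lie in no $\Gamma(x_i)$. If $k<K$, the tail is empty. An element is *uncovered* if it lies neither in the tail nor in any $\Gamma(x_i)$.

**Definition 3.1.** A sketch is *valid for $D$* if there are elements $x_1,\dots,x_k$, and elements $z_1,\dots,z_\ell$ of positive weight, such that the following hold.

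- **(V1)** $D(x_i)>2D(x_{i+1})$ for all $i<k$. The uncovered elements have mass at most $1/Q$ and number at most $n/Q$.
- **(V2)** All readings are correct, and $\rho(x_{i(j)},z_j)=e^{\pm\eta}\rho_j$ for all $j$.
- **(V3)** A sample $Y\sim D$ can be coupled with a uniform $j\in[\ell]$ so that $D(Y)=e^{\pm\gamma}D(z_j)$ except with probability $\gamma$.

When $k=K$, the first part of (V1) gives $nD(x_K)\le1/Q$. So the tail has mass at most $1/Q$.

**Lemma 3.1.** *Algorithm 1 makes $Q\cdot\mathrm{poly}(K/\gamma)$ queries and uses $O(MK)+\mathrm{poly}(K/\gamma)$ bits. With probability at least $0.9$ its output is valid for $D$.*

*Proof.* **The list.** The insertion rule separates listed weights by factors greater than $2$. Every element drawn in Step 1 is within a factor $4$ of an element that was listed at some time. An element is dropped only if it is lighter than the final $x_K$. Hence no drawn element is uncovered.

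There are at most $n^2$ nonempty sets of the form $\{y:D(y)\in J\}$ with $J$ an interval. With probability at least $0.99$, Step 1 hits each such set whose mass under $(D+\mathcal U)/2$ is at least $1/(2(K+1)Q)$. The uncovered elements form a union of at most $K+1$ such sets, none of which was hit. This proves (V1).

**The samples.** Step 4 fails with probability at most $2\ell/Q$. Divide the weights in $[\gamma/(2n),1]$ into $O(K/\gamma)$ intervals of ratio $e^\gamma$. The lighter weights form one more class, of mass at most $\gamma/2$. With probability at least $0.99$, the empirical distribution of the classes is within distance $\gamma/2$ of the true one. This proves (V3).

**The readings.** The quantities $r_i/(1+r_i)$, $a(x_i)$ and $b(x_i)$ are means of bounded nonnegative variables that we can sample. For $b$ we draw a uniform element and replace $\rho$ by its estimate, which introduces a factor $e^{\pm\eta/8}$. By a Chernoff bound, $O(KQ/\eta^2)$ observations give each of these readings with failure probability at most $0.001/K$.

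For $c=c(x_i)$ we count bipartite collisions. Write $a=a(x_i)$ and $s=\lceil\min\{Q,M/\hat a_i\}\rceil$. Then
$$s\le Q,\qquad 1/2\le as\le3M,\qquad 1/(sQ)\le\tau_i.$$
In one round, draw $s$ samples. Store a sample $y$ with coefficient $1/\hat\rho$ if $\hat\rho=\mathrm{Compare}(x_i,y)$ lies in $[1/8,8]$. Then draw $Q$ further samples, and for each of them add the coefficients of all stored entries equal to it. Let $Z$ be the total divided by $sQ$. Its mean is $e^{\pm\eta/8}c$.

Each of the $sQ$ pairs of samples contributes a term with second moment $O(c)$. Two terms that share one sample have covariance at most $O(\sum_yD(y)^3g_{x_i}(y))=O(c^2/a)$. Terms that share no sample are independent. Therefore
$$\mathrm{Var}\,Z=O\Big(\frac c{sQ}+\frac{c^2}{as}+\frac{c^2}{aQ}\Big)=O\big(\max\{c,\tau_i\}^2\big).$$
A median of $O(K)$ averages, each over $O(\eta^{-2})$ rounds, gives a correct reading with failure probability at most $0.001/K$.

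**Space complexity.** A round stores at most $3M$ samples in expectation. By a Chernoff bound, with probability at least $0.99$ no round stores more than $O(M+K)$, and we abort otherwise. Each name, counter or rounded estimate takes $O(K)$ bits. Everything else takes $\mathrm{poly}(K/\gamma)$ bits. $\square$

### 3.2 Two distributions with the same sketch

In this subsection one sketch is valid for both $D$ and $D'$, with witnesses $x_i,z_j$ and $x_i',z_j'$. Write $v_i=D(x_i)$ and $a_i=a(x_i)$, and similarly $b_i$ and $c_i$. Primes denote the same quantities for $D'$. Put $\lambda_i=v_i'/v_i$.

If $v_kv_k'=0$, call the index $k$ *degenerate*. In that case (V1) forces $k\ge2$, and the readings of $r_{k-1}$ and $a_k$ are low. We then choose instead any $\lambda_k\in(0,1]$ with $\lambda_kv_k\le v'_{k-1}/Q$. All other indices have $v_i,v_i'>0$.

Cut the sequence $1,\dots,k$ between $i$ and $i+1$ whenever the reading of $r_i$ is low. Call the pieces *chains*. An index $i$ is *pinned* if the reading of $a_i$ is a number and so is the reading of $b_i$ or of $c_i$. The *scale* of a chain is $1$ if it contains a pinned index. Otherwise it is $\lambda_i$ for the first index $i$ of the chain. Let $\kappa_i$ be the scale of the chain containing $i$.

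Partition $\bigcup_i\Gamma(x_i)$ into *cells* $C_i$ with $x_i\in C_i\subseteq\Gamma(x_i)$. Elements of $C_i$ belong to the chain of $i$, and the tail belongs to the last chain. Write $\kappa(y)$ for the scale of the chain of $y$.

**Lemma 3.2.** *The following hold.*

1. *$\kappa_i=e^{\pm\gamma}\lambda_i$ for every $i$.*
2. *If $y$ belongs to an earlier chain than $y'$, then $D(y)>0$, $D(y')\le O(1/Q)\,D(y)$ and $\kappa(y')D(y')\le O(1/Q)\,\kappa(y)D(y)$.*
3. *Samples $Y\sim D$ and $Y'\sim D'$ can be coupled so that, except with probability $O(\gamma)$, the element $Y$ belongs to a chain and $\kappa(Y)D(Y)=e^{\pm O(\gamma)}D'(Y')$.*

*Proof.* Inside a chain, $\lambda_{i+1}/\lambda_i=r_i'/r_i=e^{\pm2\eta}$. At a pinned index, (1) expresses $v_i$ through two numerical readings, so $\lambda_i=e^{\pm4\eta}$. Since $(2K+4)\eta\le\gamma$, item 1 follows.

If $i<i'$ lie in different chains, then $v_{i'}\le2v_i/Q$ and $\lambda_{i'}v_{i'}\le2v_i'/Q$. Together with item 1, this gives item 2.

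For item 3, join the two couplings of (V3) through their common index $j$, and put $i=i(j)$. This index is not degenerate, since $z_j$ and $z'_j$ have positive weight. Except with probability $2\gamma+1/Q$, the element $Y$ belongs to a chain and
$$D(Y)=e^{\pm2\gamma}\rho_jv_i,\qquad D'(Y')=e^{\pm2\gamma}\rho_jv_i'.$$
The weights of $Y$ and $x_i$ are then within a factor $10$. By item 2 they belong to the same chain, so $\kappa(Y)=e^{\pm\gamma}v_i'/v_i$. $\square$

The next lemma is the main step. A tester can measure some ratios far more accurately than the sketch does. We must therefore move $D$ close to $D'$ while preserving the ratios inside each chain exactly.

**Lemma 3.3.** *Let $q\le n/4$, $m\ge\log n$ and*
$$Q\ge(K/\gamma)^{C_0}\,q\,\max\{1,m/M\}.\tag{2}$$
*Suppose that a $(q,m)$-tester $\mathcal A$ accepts every relabeling of $D$ with probability at least $2/3$. Then $\mathcal A$ accepts, with probability greater than $1/2$, some distribution within distance $O(\gamma)$ of a relabeling of $D'$.*

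*Proof.* **Classifying the cells.** A cell $C_i$ is *floating* if the reading of $a_i$ is a number and its chain has no pinned index. The readings of $b_i$ and $c_i$ are then low. A cell is *void* if the readings of $a_i$ and $b_i$ are both low. All other cells are *kept*.

Let $\sigma=1600K/Q$, and let $F$ be a set of $\lfloor\sigma n\rfloor$ lightest elements, so that $D(F)\le\sigma$. Let $A$ be the union of the kept cells and the tail, with $F$ removed. Let $Z$ be the set of elements that lie neither in $A$ nor in a floating cell. We claim that
$$n-|A|=O(Kn/Q),\qquad D(Z)=O(K/Q),\qquad\sum_{y\in A}|\kappa(y)-1|D(y)=O(K/Q).\tag{3}$$

By (1), a void or floating cell has at most $8n/Q$ elements, and a void cell has mass at most $2/Q$. With (V1), this gives the first two bounds.

For the third, consider a kept cell with $\kappa_i\ne1$. Its reading of $a_i$ is low and its reading of $b_i$ is a number. Hence $D(C_i)\le2/Q$. If $i$ is degenerate, then $\kappa_i\le1$. Otherwise
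$$\kappa_iD(C_i)\le\kappa_inv_ib_i\le2nv_i'b_i'=2a_i'\le4/Q.$$
The tail has mass at most $1/Q$. After scaling, its mass is at most $2/Q$, since $nv_K'\le1/Q$ as well. This proves (3).

For a floating cell put $\theta_i=8\max\{v_i,v_i'\}$. This bounds both $D(y)$ and $\kappa_iD(y)$ for $y\in C_i$. Since $v_i=c_i/a_i\le3\tau_i/\hat a_i$, and likewise for $v_i'$,
$$\theta_i\le24\Big(\frac1{QM}+\frac1{\hat a_iQ^2}\Big)\le\frac{48}Q.$$
The cell has *type I* if $\theta_i\le48/(QM)$. Otherwise it has *type II*, and then $\theta_i\hat a_i\le48/Q^2$.

**Constructing the new distribution.** Greedily divide each floating cell into $N_i\le D(C_i)/\theta_i+1$ nonempty *blocks*, each of mass at most $2\theta_i$. Independently for each block $B$, choose $y\in B$ with probability $D(y)/D(B)$. Replace the whole block by *copies* of $y$, each of weight $\kappa_iD(y)$. The number of copies is $D(B)/(\kappa_iD(y))$, rounded up or down at random without bias.

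The new block has mass at most $3\theta_i$, and
$$\mathbb E[\text{total weight of the copies of }y]=D(y)\quad\text{for every }y\in B.\tag{4}$$
The expected number of copies coming from $C_i$ is
$$\frac{|C_i|}{\kappa_i}\le\frac{4a_i}{\kappa_iv_i}\le\frac{8a_i'}{v_i'}=8nb_i'\le\frac{16n}Q.$$
So with probability at least $0.99$ there are at most $|F|$ copies in all, and they fit into $[n]\setminus A$.

Let $W$ be the measure that gives the copies their weights and gives each $y\in A$ the weight $\kappa(y)D(y)$. Unused places get weight zero. Let $\tilde D$ be $W$ normalized.

**$\tilde D$ is close to $D'$ up to relabeling.** Split each floating cell into $O(1/\gamma)$ groups, within which weights differ by a factor at most $e^\gamma$. For a group $G\subseteq C_i$, let $W_G$ be the total weight of the copies of its members. This is a sum of independent variables in $[0,3\theta_i]$ with total mean $D(G)$. Its variance is therefore at most $3\theta_iD(G)$. By Cauchy–Schwarz,
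$$\mathbb E\sum_G|W_G-D(G)|=O\big(\sqrt{K/(\gamma Q)}\big)\le\gamma/100.$$

Call $W$ *good* if the copies fit and this sum is at most $\gamma$. This has probability at least $0.98$. By (3), a good $W$ has total mass $1\pm2\gamma$. We can then couple $\tilde Y\sim\tilde D$ with $Y\sim D$ so that, except with probability $O(\gamma)$, they are the same element of $A$ or come from the same group. In either case
$$\tilde D(\tilde Y)=e^{\pm O(\gamma)}\kappa(Y)D(Y).$$
By Lemmas 3.2(3) and 2.2, $\tilde D$ is within distance $O(\gamma)$ of a relabeling of $D'$.

**Removing repeated blocks.** We generate samples of $D$ by *trials*. A trial selects the floating cell $C_i$ with probability $\alpha_i=3\theta_iN_i/10$. It then selects a uniform block of that cell and returns each member $y$ with probability $D(y)/(3\theta_i)$. Note that $\sum_i\alpha_i\le0.4$. If no floating cell is selected, the trial returns the other elements so that each $y$ has overall probability $D(y)/10$. In all remaining cases it returns a blank.

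Trials for $W$ are defined in the same way, with the same $\alpha_i$ and $\theta_i$. The non-blank outcomes are independent samples of $D$ and of $\tilde D$, respectively.

Run $\mathcal A$ on a uniformly random relabeling, and answer its sample requests from $T=1000q$ trials. Count the run as rejecting if the trials run out. This cannot raise the acceptance probability, and for $D$ it lowers it by at most $0.01$.

Now select the blocks of the type I cells by the modified process of Lemma 2.3. Fix the relabeling and the random string of $\mathcal A$, and for the second experiment fix a good $W$. The answers to pair queries, and all other choices within a trial, can then be generated from fresh coins. So $\mathcal A$, together with a query counter, is an $O(m)$-bit algorithm reading the draws. By Lemma 2.3 and (2), the modification changes either acceptance probability by at most
$$O\big(\sqrt{Kqm/(QM)}\big)\le0.01.$$

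After the modification, a block of a type I cell can repeat only if the cell is selected more than $N_i/2$ times. By Markov's inequality this has probability $O(q\theta_i)=O(q/Q)$. A block of a type II cell repeats with probability at most
$$T^2\alpha_i^2/N_i=O\big(q^2(\theta_iD(C_i)+\theta_i^2)\big)=O(q^2/Q^2).$$
Thus no block repeats, except with probability $O(Kq/Q)$.

**Coupling the two runs.** Use the same selections of cells and blocks in both modified experiments, independently of $W$. Suppose that no block repeats, and average over $W$. The selected blocks then give independent outcomes. By (4), a selected block returns a copy of its member $y$ with probability $D(y)/(3\theta_i)$, which is exactly the probability that the original block returns $y$. By (3), the remaining outcomes differ in law by $O(K/Q)$ per trial.

We can therefore couple the trials for $D$ with the pair consisting of $W$ and its trials so that, except with probability $O(Kq/Q)$:

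- no floating element is returned twice, and no element of $Z$ is returned;
- the two sequences agree, with each floating element replaced by a copy of it.

When this holds and $W$ is good, let $\psi$ be a permutation of $[n]$ that fixes $A$ pointwise and maps each returned floating element to its returned copy. Otherwise let $\psi$ be the identity. Label $D$ by a uniformly random permutation $\pi$, and label $\tilde D$ by $\pi\circ\psi^{-1}$. Each labeling is uniform and independent of $W$ and the trials. When the coupling succeeds, the two runs receive the same sample labels.

Give both runs the same random string. Consider a pair query whose elements lie in $A$ or are floating elements already sampled. If they belong to one chain, both weights were multiplied by the same positive number, so the two answers have the same law. If they belong to different chains, Lemma 3.2(2) shows that both runs return the element of the earlier chain, except with probability $O(1/Q)$.

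Any other pair query requires that some label, on its first appearance, be queried and belong to an element outside $A$. In the run on $D$, a label that has not appeared belongs to a uniformly random element among at least $n-2q\ge n/2$ candidates. By (3), it lies outside $A$ with probability $O(K/Q)$.

Altogether, the probability that $W$ is good and the runs differ is $O(Kq/Q)\le0.01$. Hence the probability that $W$ is good and $\mathcal A$ accepts a random relabeling of $\tilde D$ is at least $2/3-0.06>1/2$. Some good $W$ and some relabeling attain this bound. $\square$

### 3.3 The canonical tester

> **Algorithm 2: Canonical Tester**
>
> **Input:** SAMP and PCOND access to a distribution; a label-invariant property $\mathcal P$; parameters $Q,M,\gamma$.
>
> 1. Run Algorithm 1.
> 2. **Accept** if the sketch is valid for some member of $\mathcal P$. Otherwise **Reject**.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Suppose that a label-invariant property $\mathcal P$ is $\epsilon$-tested by some $(q,m)$-tester. Then for every $\gamma\in(0,1)$ and every $m'\ge(\log n/\gamma)^C$, Algorithm 2 with suitable parameters $(\epsilon+\gamma)$-tests $\mathcal P$ using $m'$ bits and at most*
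$$(\log n/\gamma)^C\cdot q\cdot\max\{1,m/m'\}$$
*queries.*

*Proof.* The case $q>n/4$ follows from Theorem 3.6 below, whose proof does not use this theorem. Assume $q\le n/4$. A tester can simply store all its answers, so we may assume $\log n\le m\le q\lceil\log(n+1)\rceil$.

Take $M=\Theta(m'/\log(n/\gamma))$, and let $Q$ be the least integer satisfying (2). Then $K=O(\log(n/\gamma))$, and Lemma 3.1 gives the bounds on queries and memory.

**Completeness.** If the input lies in $\mathcal P$, the sketch is valid for it with probability at least $0.9$, and the algorithm accepts.

**Soundness.** Let the input be $D'$. With probability at least $0.9$ the sketch is valid for $D'$. Suppose that it is also valid for some $D\in\mathcal P$. All relabelings of $D$ lie in $\mathcal P$. By Lemma 3.3, the given tester accepts, with probability greater than $1/2$, a distribution within distance $O(\gamma)$ of a relabeling of $D'$. That distribution must be within distance $\epsilon$ of $\mathcal P$. Hence $D'$ is within distance $\epsilon+O(\gamma)$ of $\mathcal P$. Dividing $\gamma$ by a constant finishes the proof. $\square$

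Taking $m=q\lceil\log(n+1)\rceil$ gives the following.

**Corollary 3.5.** *If a label-invariant property can be $\epsilon$-tested with $q$ queries and unlimited memory, then it can be $(\epsilon+\gamma)$-tested with $\tilde O(q+q^2/m)$ queries and $m$ bits, for every $m\ge(\log n/\gamma)^C$.*

**Remark.** Tolerant testing is included, since the set of distributions within a given distance of $\mathcal P$ is itself label-invariant. The property enters only in Step 2, which is a function of a sketch of $\mathrm{poly}(\log n/\gamma)$ bits. As in [RV23], we do not charge for evaluating this final decision. For an arbitrary property it need not be computable.

The same analysis gives explicit bounds.

**Theorem 3.6.** *Let $m\ge(\log n/\gamma)^C$. With $m$ bits and $\tilde O(\sqrt{n/m}+n^{1/3})$ queries, one can $\gamma$-test any label-invariant property, or estimate the entropy to within $1/4$. The property of having support size at most $w$ can be $\gamma$-tested with $m$ bits and $\tilde O(w/m+\sqrt w)$ queries.*

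*Proof.* Put $\Lambda=25K/\gamma$. Let a sketch be valid for $D$ and $D'$. Suppose that all but $\gamma$ of the mass of $D$ lies on elements whose weight is
$$\text{at most }\frac Q{\Lambda n}\quad\text{or at least }\frac{\Lambda}{Q\min\{M,Q\}}.\tag{5}$$
Except with probability $O(\gamma)$, a sample $Y\sim D$ satisfies (5) and lies in a cell $C_i$ of mass at least $\gamma/K$. Then $a_i\ge\gamma/K>2/Q$.

In the first case of (5), we get $b_i=a_i/(nv_i)>2/Q$. In the second, $c_i=v_ia_i>6/(Q\min\{M,Q\})\ge2\tau_i$. In either case $i$ is pinned, so $\kappa(Y)=1$. By Lemmas 3.2(3) and 2.2, $D'$ is within distance $O(\gamma)$ of a relabeling of $D$.

If $Q^2\min\{M,Q\}\ge\Lambda^2n$, then every weight satisfies (5). A valid sketch then determines the input up to relabeling and distance $O(\gamma)$, so Algorithm 2 tests every label-invariant property. For entropy, take $\gamma$ to be a small constant times $1/\log n$. Distributions at distance $\delta\le1/2$ have entropies that differ by $O(\delta\log(n/\delta))$.

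A distribution with support size at most $w$ has mass at most $\gamma$ on weights below $\gamma/w$. For this property it therefore suffices that $Q\min\{M,Q\}\ge\Lambda w/\gamma$. $\square$

#### 3.3.1 Lower bound for testing support size

**Theorem 3.7.** *Let $m\ge\log n$ and $w\le n/2$. A $(q,m)$-tester that distinguishes uniform distributions on $w$ elements from uniform distributions on $2w$ elements has*
$$q=\Omega\big(\min\{n/w,\ w/m+\sqrt w\}\big).$$

*Proof.* Suppose that $q$ is at most a small constant times this minimum. Then $q<w/2$ and $q\le n/4$. For any fixed support, drawing the samples without replacement changes the output law by
$$O\big(\min\{q^2/w,\sqrt{qm/w}\}\big),$$
by the birthday bound and Lemma 2.3. This is a small constant.

Now label $[w]$ and $[2w]$ by the same random permutation. By symmetry, we may take the $t$-th sample to be the element $t$ in both experiments. The runs agree unless a pair query names an element of $[2w]$ that has not been sampled. This has probability at most $2q\cdot2w/(n-2q)$, again a small constant. So the tester cannot distinguish the two cases. $\square$

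A uniform distribution on $2w$ elements is at distance $1/2$ from having support size at most $w$, and the two entropies differ by $1$. Choose $w=\lceil\sqrt{nm}\rceil$ when $m\le n^{1/3}$, and $w=\lceil n^{2/3}\rceil$ otherwise. This gives the lower bound $\Omega(\sqrt{n/m}+n^{1/3})$, matching Theorem 3.6.

For $w\le\sqrt n$ the lower bound is $\Omega(w/m+\sqrt w)$. Hence the factor $m/m'$ in Theorem 3.4 and the term $q^2/m$ in Corollary 3.5 are both necessary.

## 4 Testing closeness in the streaming model using PCOND

Now there are two unknown distributions $D_1,D_2$, each with its own oracle. We must distinguish $D_1=D_2$ from $d_{TV}(D_1,D_2)>\epsilon$. Throughout this section $\epsilon$ is a constant. The answer is polylogarithmic, so we need finer arguments than in Section 3.

### 4.1 Testing closeness using matched pairs

A *signed sample* $(x,\sigma)$ is drawn by choosing $\sigma=\pm1$ uniformly, and then sampling $x$ from $D_1$ if $\sigma=1$ and from $D_2$ otherwise. Thus $x$ has law $\mu=(D_1+D_2)/2$, and
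$$\mathbb E[\sigma\mid x]=f(x):=\frac{D_1(x)-D_2(x)}{D_1(x)+D_2(x)}.$$

Given signed samples $(x,\sigma)$ and $(y,\sigma')$, query $\{x,y\}$ twice under each distribution. Let $A_1,A_2$ indicate that $D_1$ returned $x$, and let $B_1,B_2$ indicate that $D_2$ did. The *score* of the pair is
$$\sigma\sigma'+4000\,(A_1-B_1)(A_2-B_2).$$

**Lemma 4.1.** *Condition on $x$ and $y$. If $D_1=D_2$, the score has mean zero. In general, if $D_1(y)/D_1(x)\in[1/40,40]$, its mean is at least $(f(x)^2+f(y)^2)/2$.*

*Proof.* The mean is $f(x)f(y)+4000d^2$, where $d=\mathbb E[A_1-B_1]$. This gives the first claim. For the second, it suffices to show that $|f(x)-f(y)|\le82|d|$.

Put $\Delta=D_1(x)D_2(y)-D_1(y)D_2(x)$. Then
$$f(x)-f(y)=\frac{2\Delta}{(D_1(x)+D_2(x))(D_1(y)+D_2(y))}.$$
We may assume $\Delta\neq0$, and then
$$d=\frac{\Delta}{(D_1(x)+D_1(y))(D_2(x)+D_2(y))}.$$
The first denominator is at least $\min\{D_1(x),D_1(y)\}\,(D_2(x)+D_2(y))$. This is at least $1/41$ of the second denominator. $\square$

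The expected scores are nonnegative, so they cannot cancel. We may therefore match samples of similar weight greedily. In the algorithm below, all comparisons are made under $D_1$ with $\eta=1/10$.

> **Algorithm 3: Streaming Closeness**
>
> **Input:** SAMP and PCOND access to $D_1,D_2$; integers $s\ge M$.
>
> 1. Store $M$ signed samples, called *pivots*, and maintain a sorted list of *centers*. Attach each pivot to a center whose estimated ratio to it lies in $[1/3,3]$. If there is none, make the pivot a new center, attached to itself.
> 2. For each of $s$ further signed samples, find the centers whose estimated ratio to it lies in $[1/9,9]$. If one of them has an unused pivot, match the sample to that pivot, mark the pivot as used, and add the score of the pair to a running total.
> 3. **Reject** if the total exceeds $C_1\sqrt M$, for a large constant $C_1$. Otherwise **Accept**.

**Theorem 4.2.** *For $m\ge C_\epsilon\log n$, Algorithm 3 with suitable parameters tests closeness using $m$ bits and*
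$$O\Big(\Big(\frac{\log^{3/2}n}{\sqrt m}+\log^{2/3}n\Big)(\log\log n)^2\Big)$$
*queries.*

*Proof.* Let $r=\lceil\log(8n/\epsilon)\rceil+1$. Take $M=\Theta(\min\{m/\log n,r^{2/3}\})$ and $s=\max\{M,\lceil C_2r/(\epsilon^4\sqrt M)\rceil\}$, where $C_2$ is large in terms of $C_1$. By the choice of $C_\epsilon$, we may assume $M\ge C_2/\epsilon^6$. The memory used is $O(M\log n)$.

Centers are separated by factors greater than $2$. So at most one center is close enough to a new sample for Compare to order the two wrongly. A binary search followed by $O(1)$ comparisons thus finds all the relevant centers. Each sample costs $O(\log^2s)$ queries, which gives the stated total.

Every matched pair satisfies the hypothesis of Lemma 4.1. The matching does not look at the signs. Given the sampled elements and the matching, the scores are therefore independent and bounded, and their sum has variance $O(M)$.

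**Completeness.** If $D_1=D_2$, the sum has mean zero. By Chebyshev's inequality the algorithm accepts with probability at least $0.9$.

**Soundness.** Call $x$ *useful* if $f(x)\ge\epsilon/4$ and $D_1(x)\ge\epsilon/(8n)$. Since $\mathbb E_\mu\max\{f,0\}=d_{TV}(D_1,D_2)/2$, the first condition holds on $\mu$-mass at least $\epsilon/4$. The second condition removes at most $\epsilon/8$ of this mass.

Divide the useful elements into $r$ dyadic classes by their $D_1$-weight, and let $\mu_j$ be the mass of class $j$. The classes with $\mu_j\ge\epsilon/(16r)$ have total mass at least $\epsilon/16$.

Let $X_j$ and $Y_j$ count the pivots and the later samples in class $j$, and put $N=\sum_j\min\{X_j,Y_j\}$. There are $N$ disjoint pivot–sample pairs that each lie within one class. The algorithm matches at least one member of each such pair. Indeed, the center of the pivot is within a factor $8$ of the sample, so if the pivot is still unused, the sample gets matched. By Lemma 4.1, the conditional mean of the total is at least $\epsilon^2N/32$.

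We have $\mathbb E\min\{X_j,Y_j\}\ge\frac1{32}M\mu_j\min\{1,s\mu_j\}$. For $M\mu_j\le8$, this follows from the probability that both counts are positive. For $M\mu_j>8$, each count is at least $M\mu_j/2$ with probability at least $1/2$. Hence
$$\mathbb EN\ge\frac{M\epsilon}{512}\min\Big\{1,\frac{s\epsilon}{16r}\Big\}\ge\frac{128\,C_1\sqrt M}{\epsilon^2}.$$

Deleting one sampled element lowers $N$ by at most $1$, and at most $2N$ elements have this effect. The Efron–Stein inequality gives $\mathrm{Var}\,N\le2\,\mathbb EN$. So with probability at least $0.9$, the conditional mean of the total is at least $2C_1\sqrt M$. By Chebyshev's inequality, the algorithm rejects with probability at least $2/3$. $\square$

### 4.2 Lower bound for testing closeness

**Theorem 4.3.** *Let $m\ge\log n$ and $\epsilon\le1/50$. Every $(q,m)$-tester for closeness has*
$$q=\Omega\Big(\frac{\log^{3/2}n}{\sqrt m\,\log\log n}+\Big(\frac{\log n}{\log\log n}\Big)^{2/3}\Big).$$

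The instance places the heavy-and-light construction for closeness testing ([Val11], [CDVV14]) on the levels of [CRS15]. A counting argument, similar to those used for pebbling ([DNW05]), shows that an arbitrary $m$-bit state keeps only $O(m/\log n)$ old samples available for comparison.

*Proof.* Put
$$r=\Big\lfloor\frac{\log n}{30\log\log n}\Big\rfloor,\qquad M=\Big\lceil\frac{2m}{\log n}\Big\rceil+2,\qquad q=\big\lfloor\delta\max\{r/\sqrt M,\,r^{2/3}\}\big\rfloor,$$
where $\delta$ is a small constant. We show that $q$ queries do not suffice. Write $p=q/r\le\delta$.

**The instances.** Let $B=\lceil\log n\rceil^3$. Choose uniformly random disjoint *levels* $L_1,\dots,L_{2r}\subseteq[n]$ with $|L_i|=\lceil n^{1/4}\rceil B^i$. Their total size is at most $\sqrt n$. Both distributions are uniform within each level and zero elsewhere.

*Group* $j$ consists of $L_{2j-1}$ and $L_{2j}$. Independently for each $j$, the group is *heavy* with probability $p$, and then $u_j=1/q$. Otherwise it is *light*, and $u_j=1/r$. Both distributions give group $j$ the mass $u_j/U$, where $U=\sum_ju_j\ge1$.

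In a *Yes* instance, both distributions split each group equally between its two levels. A *No* instance differs only in that $D_1$ splits each light group as $(3/4,1/4)$ or $(1/4,3/4)$, by an independent fair coin.

With probability at least $0.9$ there are at most $10q\le r/10$ heavy groups. Then $U\le11$, and a No instance has distance at least $\frac14\cdot\frac{0.9}{11}>\frac1{50}$. So a correct tester distinguishes the two kinds of instance with advantage greater than $1/4$.

**An ideal oracle.** Except with probability
$$O(q^2/n^{1/4}+q/\sqrt n+qr/B)=o(1),$$
no element is sampled twice, no pair query names an unsampled element of the support, and every query across two levels returns the element of the earlier level.

Up to distance $o(1)$, we may therefore use the following oracle. It draws independent uniform labels $\xi_1,\dots,\xi_q$ in advance. A sample requested at step $t$ gets the label $\xi_t$ and a hidden level with the appropriate law. A query on two sampled labels returns the one of earlier level, with a fair coin for ties. A query with only one sampled label returns that label, and a query with none returns $\bot$. Fix the random string of the tester.

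**Few old samples remain available.** For a step $t$ and a state $v$, consider all continuations from $v$ in which samples get their labels $\xi_{t'}$, for $t'>t$, and pair queries are answered arbitrarily. Let $\Pi_t(v)$ be the set of labels that appear in a pair query in any of these continuations.

A pair query has at most three answers, so $|\Pi_t(v)|\le2q\,3^q=n^{o(1)}$. The set $\Pi_t(v)$ is independent of $\xi_1,\dots,\xi_t$. It therefore contains $M$ of them with probability at most $(2q^23^q/n)^M\le n^{-M/2}$.

Take a union bound over the steps and the $2^m$ states. With probability $1-o(1)$, the labels are distinct and every $\Pi_t(v)$ contains fewer than $M$ of $\xi_1,\dots,\xi_t$. Fix such labels. They are independent of the hidden levels.

Say that a group is *opened* when two different samples from it are first compared. If these samples arrived at steps $t_1<t_2$, then $\xi_{t_1}\in\Pi_{t_2-1}(v)$, where $v$ is the state after step $t_2-1$. Thus the sample at step $t_2$ fell into one of fewer than $M$ groups determined by the past. Each group has mass at most $1/q$. Summing over the steps gives
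$$\mathbb E[\text{number of opened groups}]\le\min\{M,q\}.\tag{6}$$

**An opened group reveals little.** Generate the groups of the samples from a randomly ordered list that contains $\mathrm{Poisson}(2qu_j)$ entries of group $j$, independently for each $j$. Halt if the list runs out, which has probability $o(1)$. Given the instance and the length of the list, the entries are independent and have the right law. So (6) still holds.

Attach two bits to each entry, giving its level within the group under $D_1$ and under $D_2$. Reveal the whole list of groups to an observer. Whenever a group is opened, reveal all the bits of its entries. This view, together with independent coins for ties, determines the run.

The list has the same law in Yes and No instances. Given the list, the bits of different groups are independent. A group with $k\ge2$ entries is light with posterior probability at most
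$$\frac{e^{-2p}(2p)^k}{p\,e^{-2}2^k}\le e^2p^{k-1}.$$

In a Yes instance its bits are uniform. In a No instance, only the $D_1$-bits of a light group differ. Their $\chi^2$-divergence from uniform is at most $(5/4)^k$. The KL divergence of the No law of the group from its Yes law is therefore at most
$$e^4p^{2k-2}(5/4)^k=O(p^2).$$

By the chain rule and (6), the divergence between the two views is $O(\min\{M,q\}\,q^2/r^2)=O(\delta^2)$. For small $\delta$, Pinsker's inequality contradicts the advantage of $1/4$. $\square$

**Remark.** Identity testing has no comparable trade-off. The bucketing approach of [CRS15] and [Nar21] fits in $O(\log n)$ bits, as follows.

Given the known distribution $D^*$, put the elements of $D^*$-weight below $\epsilon/(8n)$ in a bucket $B_0$, and the rest in $O(\log n)$ dyadic buckets $B_j$. First test the law of the bucket index for identity at distance $\epsilon/8$. This takes $O(\sqrt{\log n})$ samples ([VV17]), whose indices occupy $o(\log n)$ bits. Then repeat the following $O(\epsilon^{-2})$ times. Draw $x\sim D$. If $x\notin B_0$, draw $y$ from $D^*$ conditioned on the bucket of $x$, and use Compare to check $\rho(x,y)$ against $D^*(y)/D^*(x)$.

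Let $\delta_j$ be the distance between the two conditional distributions on $B_j$. If $D$ is $\epsilon$-far from $D^*$ and the bucket laws are $\epsilon/8$-close, then $\sum_{j\ge1}D(B_j)\delta_j\ge5\epsilon/8$. Given $x\in B_j$, the ratio is off by a factor $1+\epsilon/4$ with probability at least $\max\{\delta_j-\epsilon/4,0\}^2$. By convexity, each repetition rejects with probability $\Omega(\epsilon^2)$. The total of $O(\sqrt{\log n})$ queries is nearly optimal even with unlimited memory.

## 5 Conclusion

With pair-conditional samples, one sketch is optimal for all label-invariant properties, and memory can always be traded for queries at a linear rate. Support size shows that this rate cannot be improved. For closeness testing, the square of the number of queries times the memory is about $\log^3n$, until the memory reaches about $\log^{5/3}n$ bits.

We have not optimized the polylogarithmic factors in Section 3 or the dependence on $\epsilon$ in Section 4. It remains open whether a similar canonical tester exists for properties of several distributions, or when the tester may condition on sets of any bounded size.
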